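# Inferring heterogeneous priors in routing games using private signalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing games in which drivers hold different priors about the state of the network and congest one another. A traffic information system (TIS) sees only total edge-flows and wants to recover the distribution of priors. Public signals cannot do this in general: on two parallel roads they may leave almost all drivers invisible. We prove that private signals can. A single scheme, which does not depend on the network or its costs, identifies every distribution of full-support priors in every equilibrium. The only condition is that the full-information equilibria are not the same in all states, and this condition is also necessary. The scheme contacts an arbitrarily small share of drivers on an arbitrarily small share of days. We also construct finite schemes that tolerate measurement errors. From $T$ days of noisy flows they estimate the distribution with Wasserstein error $O(\log\log T/\log T)$, which in the worst case is optimal up to the factor $\log\log T$.

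## I. Introduction

Navigation services know more about road conditions than their users do, and they can change traffic by choosing what to disclose. Bayesian persuasion [2] describes this interaction. A traffic information system (TIS) commits to a rule for sending messages, drivers update their beliefs, and traffic settles at a Wardrop equilibrium. The effect of a message depends on what its recipients believed beforehand, which the TIS does not usually know.

Verbree and Cherukuri [1] showed that signalling can supply this knowledge. If all drivers share one prior, the flows under suitable public signals determine it. They name populations with several priors as the most important open direction, and also ask about private signals and noisy observations. This paper treats these questions together, for an arbitrary distribution of priors.

#### Literature review

Information design for routing under a known common prior is studied in [3]–[5], among others. Our private schemes are of the kind used in [4]: the TIS randomizes over the shares of drivers who receive each message. Persuasion under differing priors goes back to [6], and [7] designs route recommendations that remain obedient for all priors near a nominal one.

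The closest work is [1]. Its Section IV-A recovers one unknown prior when a second prior and both shares are known, and gives a rank condition for recovering the shares when all priors are known. There, each group routes as if the whole population shared its belief, and the resulting flows are averaged. Here each driver responds to the congestion that all groups actually cause. Li and Lin [8], [9] learn the prior of a single receiver from that receiver's actions, and [10] learns a receiver's private information source. In those works receivers do not interact.

We borrow several techniques. With travel times frozen, our problem resembles the identification of random coefficients in discrete choice [11], [12]. Building each message on earlier ones through ever rarer events is the device of the email game [13], developed in [14] and applied to persuasion in [15]. We use it to create and measure congestion patterns. Logarithmic stability is familiar from limited-angle tomography [16], [17]. Passing from low frequencies to Wasserstein distance by polynomial approximation is standard for mixtures [18], and the cutoff in our lower bound is the classical one of [19, Section 1.3].

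#### Setup and contributions

We keep the networks and cost functions of [1]. The population is any Borel distribution of full-support priors. The TIS cannot choose recipients by their priors, observe individual routes, or select the equilibrium. Our contributions are:

1. An explicit private scheme identifies every population in every equilibrium, provided two states have different full-information equilibria. Otherwise no scheme does so (Theorem III.5). Public schemes can fail under the same condition (Example II.4).
2. For Lipschitz costs and priors bounded away from zero, finite schemes determine the population approximately from inexact flows (Theorem IV.2).
3. The resulting estimation rate is optimal in the worst case up to a $\log\log$ factor, even among adaptive procedures (Proposition IV.3 and Corollary IV.4).

#### Organization

Section II gives the model and the example. Section III proves exact identification, Section IV treats finite schemes and noise, and Section V concludes.

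**Notation:** We write $[m]=\{1,\dots,m\}$. The probability simplex in $\mathbb R^m$ is $\Delta$, and $\Delta^\circ$ is its relative interior. Unit vectors are $\mathbf e_s$, the vector of ones is $\mathbf 1$, a point mass is $\delta_u$, and $\|\cdot\|$ is the maximum norm. For $\lambda\in\mathbb R^m$ and $S\subseteq[m]$, the vector $\lambda^S$ equals $\lambda$ on $S$ and zero elsewhere. The entrywise product is $\circ$. For a list of vectors $c=(c^1,\dots,c^m)$ we put $\lambda\cdot c=\sum_s\lambda_sc^s$ and $\lambda\circ c=(\lambda_sc^s)_s$. Fourier transforms use the kernel $e^{-i\xi^\top z}$.

## II. Model and problem statement

A unit of traffic travels from an origin to a destination in a directed graph with edge set $\mathcal E$. The feasible edge-flows form a polytope $X\subset\mathbb R^{\mathcal E}$, the convex hull of the incidence vectors of paths. There are $m\ge2$ states. In state $s$, edge $e$ has a continuous, strictly increasing cost $C^s_e$. Thus $C^s(x):=(C^s_e(x_e))_e$ satisfies
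$$\langle C^s(x)-C^s(x'),x-x'\rangle>0\qquad\text{for distinct }x,x'\in X.\tag{1}$$

For $h\in\mathbb R^{\mathcal E}$, let $B(h)$ be the face of $X$ on which $\langle h,\cdot\rangle$ is minimal. Since $X$ has finitely many vertices,
$$B(h')\subseteq B(h)\qquad\text{for all $h'$ sufficiently close to $h$.}\tag{2}$$
The Wardrop edge-flow of state $s$ is the unique $w^s$ with $w^s\in B(C^s(w^s))$. The hypothesis of [1, Section III-B] is that
$$w^1,\dots,w^m\text{ are not all equal.}\tag{3}$$

A *population* is a Borel probability measure $\mu$ on $\Delta^\circ$, the distribution of the drivers' priors $q$. For $0<\kappa\le1/m$, let $\mathcal M_\kappa$ be the set of populations supported on $\{q:\min_sq_s\ge\kappa\}$.

A *scheme* has at most countably many messages $u$ and events $\omega$. Event $\omega$ belongs to a state $s_\omega$ and has probability $\pi_\omega>0$ conditional on that state. In this event a share $\sigma_\omega(u)$ of drivers, selected independently of their priors, receives message $u$. Every message is sent in some event. Drivers know the scheme and see only their own message. The scheme is *public* if every $\sigma_\omega$ is a point mass.

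Call a list $b=(b^1,\dots,b^m)$ of vectors in $\mathbb R^{\mathcal E}$ a *cost profile*. The aggregate best responses to it form the set
$$\mathcal T_\mu(b):=\Big\{\int x(q)\,d\mu(q)\;:\;x\text{ measurable},\ x(q)\in B(q\cdot b)\Big\}.$$
This set is unchanged when $b$ is multiplied by a positive number.

Suppose the recipients of $u$ generate the edge-flow $g_u\in X$ per unit mass. The total flow in event $\omega$ and the cost profile attached to $u$ are
$$f_\omega=\sum_u\sigma_\omega(u)g_u,\qquad b_u^s=\sum_{\omega:\,s_\omega=s}\pi_\omega\sigma_\omega(u)\,C^s(f_\omega).\tag{4}$$
By Bayes' rule, a recipient of $u$ with prior $q$ has expected edge costs proportional to $q\cdot b_u$.

**Definition II.1** *(Equilibrium):* The family $g=(g_u)$ is a Bayesian Wardrop equilibrium for $\mu$ if $g_u\in\mathcal T_\mu(b_u)$ for every $u$.

For a public scheme and a single prior, this is the equilibrium of [1].

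**Lemma II.2** *(Limits and existence):* Suppose populations $\mu_n$ converge weakly to a population $\mu$, that $b_n\to b$, and that $x_n\in\mathcal T_{\mu_n}(b_n)$ converges to $x$. Then $x\in\mathcal T_\mu(b)$. Moreover, every scheme has an equilibrium for every population.

*Proof.* The set $\mathcal T_\mu(b)$ is the Minkowski sum of the faces $F$ of $X$ with weights $\mu\{q:B(q\cdot b)=F\}$. It is therefore nonempty, compact and convex. It contains $x$ exactly when
$$\langle h,x\rangle\ge\int\min_{x'\in B(q\cdot b)}\langle h,x'\rangle\,d\mu(q)\qquad\text{for all }h.$$
By (2), the bounded integrand is lower semicontinuous in $(q,b)$. The portmanteau theorem applied to $\mu_n\otimes\delta_{b_n}$ gives the first claim.

By dominated convergence, each $b_u$ is continuous in $g$ for the product topology. The Kakutani–Fan–Glicksberg theorem applied to $g\mapsto\prod_u\mathcal T_\mu(b_u)$ gives the second claim. ∎

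The potential argument that gives uniqueness under a common prior is unavailable here, so we ask for identification in every equilibrium. The TIS knows which event it has drawn and observes $f_\omega$.

**Definition II.3** *(Identifying scheme):* A scheme is *identifying* if $\mu=\mu'$ whenever an equilibrium for $\mu$ and an equilibrium for $\mu'$ have the same flow in every event.

### A. Main idea and motivating example

**Example II.4** *(Drivers hidden from all public signals):* Take two parallel edges, two states and $0<\beta<1/2$. Edge $e$ costs $x_e+2\beta$ in state $e$ and $x_e$ in the other state. Condition (3) holds. After a public signal, a driver with posterior $\tilde q$ strictly prefers edge 1 exactly when its flow is below
$$\vartheta(q):=\tfrac12+\beta(\tilde q_2-\tilde q_1)\in[\tfrac12-\beta,\tfrac12+\beta].$$
This threshold is nondecreasing in the prior probability $q_2$.

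Fix a prior $q^0$ and give it mass $2\beta$. Distribute mass $\frac12-\beta$ arbitrarily over $\{q_2>q^0_2\}$, and the same mass arbitrarily over $\{q_2<q^0_2\}$. If the flow on edge 1 exceeded $\vartheta(q^0)$, only drivers with $q_2>q_2^0$ could use it. The flow would then be at most $\frac12-\beta\le\vartheta(q^0)$, a contradiction. A flow below $\vartheta(q^0)$ is impossible in the same way.

So under every public signal, the unique equilibrium flow is the one produced by the common prior $q^0$. A share $1-2\beta$ of the drivers leaves no trace in the data. •

In the example, indifferent drivers absorb everyone else's reaction. A private message avoids this, because other drivers do not know when it is sent. Its recipients, however, reveal the joint distribution of their beliefs only if they face a trade-off involving all states, and equilibrium tends to equalize the costs of paths.

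Our scheme therefore reuses the responses to earlier messages to create new congestion patterns. Whenever the population resolves a tie in two different ways, the TIS can shift traffic between the two responses, and (1) breaks the tie. This produces a suitable trade-off in every equilibrium, after which the population can be recovered by deconvolution.

## III. Inferring the population: General case

Section III-A describes cost profiles whose responses determine the population. Section III-B constructs the scheme, and Section III-C shows that it always generates such a profile.

### A. Distribution of priors and aggregate responses

For a cost profile $c$ and $\lambda\in\mathbb R^m_{\ge0}$, define
$$V_c(\lambda):=\min_{x\in X}\langle\lambda\cdot c,x\rangle,\qquad I_c(\lambda):=\sum_{S\subseteq[m]}(-1)^{|S|}V_c(\lambda^S).$$
Both functions are continuous in $(c,\lambda)$ and positively homogeneous in $\lambda$. We call $c$ *informative* if $I_c\not\equiv0$. For $m=2$ this says that $c^1$ and $c^2$ have no common shortest path.

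Pairing $S$ with $S\cup\{s\}$ shows that $|I_c(\lambda)|\le L\min_s\lambda_s$, where $L$ is uniform over bounded sets of profiles. Put $d=m-1$, and identify a prior with its log-odds $z=(\log(q_s/q_m))_{s\in[d]}$. Define
$$k_c(z):=I_c(e^{z_1},\dots,e^{z_d},1),\qquad J_c(z):=e^{-\mathbf 1^\top z/m}k_c(z).$$
The mean of $z_1,\dots,z_d,0$ exceeds their minimum by at least $\|z\|/m$. Hence
$$|k_c(z)|\le L,\qquad|J_c(z)|\le Le^{-\|z\|/m}.\tag{5}$$

The first lemma holds however drivers break ties. Its second part is needed only in Section IV. Let $G_N:=\{0,\frac1N,\dots,1\}^m\setminus\{0\}$.

**Lemma III.1** *(From responses to a convolution):* Let $c$ be a cost profile, let $\mu,\mu'$ be populations, and write $\nu=\mu-\mu'$ in log-odds coordinates.

1. If $\mathcal T_\mu(\phi\circ c)$ meets $\mathcal T_{\mu'}(\phi\circ c)$ for every $N$ and $\phi\in G_N$, then $\int k_c(y+z)\,d\nu(z)=0$ for all $y\in\mathbb R^d$.
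2. Let $\mu,\mu'\in\mathcal M_\kappa$ and fix $N$. Suppose that for each $\phi\in G_N$ there are $g\in\mathcal T_\mu(b)$ and $g'\in\mathcal T_{\mu'}(b')$ with $\|b-\phi\circ c\|$, $\|b'-\phi\circ c\|$ and $\|g-g'\|$ all $O(N^{-2})$. Then $\int k_c(y+z)\,d\nu(z)=O(e^{\|y\|}/N)$, uniformly over bounded $c$.

*Proof.* For $\phi\in[0,1]^m$ put
$$\Psi_\mu(\phi):=\int\frac{V_c(\phi\circ q)-V_c(\phi^{[d]}\circ q)}{q_m}\,d\mu(q).$$
The integrand is bounded, so $\Psi_\mu$ is continuous. It is uniformly Lipschitz for $\mu\in\mathcal M_\kappa$.

In the first case take $b=b'=\phi\circ c$ and $g=g'$. In either case write $g=\int x(q)\,d\mu$ with $x(q)\in B(q\cdot b)$. Then $x(q)$ attains the minimum defining $V_c(\phi\circ q)$ up to $O(\|b-\phi\circ c\|)$. Use it as a competitor at $\phi+t\mathbf e_m\in[0,1]^m$, divide by $q_m$ and integrate. This gives
$$\Psi_\mu(\phi+t\mathbf e_m)\le\Psi_\mu(\phi)+t\langle c^m,g\rangle+\varepsilon,\tag{6}$$
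with $\varepsilon=0$ in the first case and $\varepsilon=O(N^{-2})$ in the second. The same inequality holds for $\Psi_{\mu'}$ with the same $g$.

Fix $\phi_1,\dots,\phi_d$ on the grid. If they all vanish, $\Psi_\mu$ and $\Psi_{\mu'}$ both equal $\phi_mV_c(\mathbf e_m)$. Otherwise let $\gamma_i$ be the value of $\langle c^m,g\rangle$ at $\phi_m=i/N$. By (6), the increments of both functions from $\phi_m=i/N$ to $(i+1)/N$ lie in
$$[\gamma_{i+1}/N-\varepsilon,\ \gamma_i/N+\varepsilon].$$
Both functions vanish at $\phi_m=0$. Their difference at $\phi_m=l/N$ is therefore at most $(\gamma_0-\gamma_l)/N+2N\varepsilon=O(1/N)$ in absolute value.

In the first case, refining the grid gives $\Psi_\mu=\Psi_{\mu'}$. In the second, the Lipschitz bound gives $\Psi_\mu-\Psi_{\mu'}=O(1/N)$ on $[0,1]^m$. Finally,
$$\sum_{S\subseteq[d]}(-1)^{|S|+1}\Psi_\mu(\phi^{S\cup\{m\}})=\int\frac{I_c(\phi\circ q)}{q_m}\,d\mu(q).$$
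At $\phi=e^{-\|y\|}(e^{y_1},\dots,e^{y_d},1)$, the right side is $e^{-\|y\|}\int k_c(y+z)\,d\mu(z)$. Subtracting the identity for $\mu'$ proves both claims. ∎

The next proof uses Wiener's division lemma [20, Section 6.1]. It states that if $F,\psi\in L^1(\mathbb R^d)$, and $\hat\psi$ has compact support on which $\hat F$ has no zero, then $\psi=\rho*F$ for some $\rho\in L^1$. The same holds for a finite measure in place of $F$, as one sees by convolving it with a Gaussian.

**Lemma III.2** *(Deconvolution):* Let $c$ be informative and let $\nu$ be a finite signed measure on $\mathbb R^d$. If $\int k_c(y+z)\,d\nu(z)=0$ for all $y$, then $\nu=0$.

*Proof.* Suppose $\nu\ne0$. Then $\hat\nu$ has no zero on some open ball. Choose a nonzero Schwartz function $\psi$ whose transform has compact support in this ball. For small real $t$, the function $\psi_t(z)=e^{-it\mathbf 1^\top z}\psi(z)$ has the same property, so $\psi_t=\rho_t*\nu$ with $\rho_t\in L^1$. Since $k_c$ is bounded, Fubini's theorem gives $\int k_c(y+z)\psi_t(z)\,dz=0$.

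Fix $y$ and consider
$$H(\zeta):=\int k_c(y+z)\,e^{-\zeta\mathbf 1^\top(y+z)}\,\psi(z)\,dz,\qquad0\le\operatorname{Re}\zeta\le1/m.$$
The factor multiplying $\psi$ has modulus $|k_c|^{1-\theta}|J_c|^{\theta}\le L$, where $\theta=m\operatorname{Re}\zeta$. So $H$ is continuous on the strip and holomorphic inside. It vanishes on a segment of the imaginary axis, and hence everywhere by Schwarz reflection.

Taking $\zeta=1/m$ gives $\int J_c(y+z)\psi(z)\,dz=0$ for all $y$. Therefore $\hat J_c(\xi)\hat\psi(-\xi)=0$, and $\hat J_c$ vanishes on an open set. By (5), $\hat J_c$ is real analytic, so $J_c=0$. Homogeneity and continuity give $I_c\equiv0$, a contradiction. ∎

### B. Designing the signalling scheme

The messages are $0,1,2,\dots$, where $0$ stands for silence. A *mixture* is a finitely supported probability vector on the messages with rational entries. A *query* is a pair $(\phi,a)$, where $\phi\in[0,1]^m$ is rational and nonzero and $a=(a_1,\dots,a_m)$ is a list of mixtures. Informally, it asks how drivers route when state $s$ has likelihood $\phi_s$ and brings the congestion caused by $a_s$.

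There are countably many queries. Fix a sequence $(\phi^j,a^j)_{j\ge1}$ in which every query occurs infinitely often and each $a^j_s$ is supported on $\{0,\dots,j-1\}$. Fix $\alpha\in(0,1]$ and put
$$\epsilon_j:=2^{-j},\qquad p_j:=\alpha\,2^{-j(j+1)}.$$
In state $s$, the scheme $\Sigma_\alpha$ has the following events.

- For each $j\ge1$ with $\phi^j_s>0$, event $(j,s)$ has probability $p_j\phi^j_s$ and message shares
$$\sigma_{j,s}=(1-\alpha)\delta_0+\alpha(1-\epsilon_j)a^j_s+\alpha\epsilon_j\delta_j.\tag{7}$$
- Event $(0,s)$ has the remaining probability, and everyone receives $0$.

The scheme depends only on $m$ and $\alpha$. The TIS is silent with probability greater than $1-\alpha$, and it never contacts more than a share $\alpha$ of the drivers.

Given an equilibrium $g$ of $\Sigma_\alpha$, define
$$R:=\overline{\operatorname{conv}}\{g_0,g_1,\dots\},\qquad D^s(v):=C^s\big((1-\alpha)g_0+\alpha v\big).$$
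For a list $a$ of mixtures, put $v(a_s):=\sum_ia_s(i)g_i$ and $c(a):=\big(D^s(v(a_s))\big)_s$. The points $v(a_s)$ obtained from all mixtures are dense in $R$.

**Lemma III.3** *(Every query is answered):* Let $g$ be an equilibrium of $\Sigma_\alpha$ for $\mu$. Every limit point of $g_j$ along the occurrences of a query $(\phi,a)$ lies in $R\cap\mathcal T_\mu(\phi\circ c(a))$. In particular, this set is nonempty.

*Proof.* Message $j\ge1$ is sent only in events $(i,s)$ with $i\ge j$, and $\sum_{i>j}p_i\le\epsilon_j^2p_j$. Along the occurrences of the query, (4) and (7) therefore give
$$\frac{b_j^s}{\alpha\epsilon_jp_j}=\phi_sD^s\big((1-\epsilon_j)v(a_s)+\epsilon_jg_j\big)+O(\epsilon_j)\longrightarrow\phi_sc^s(a).$$
Apply Lemma II.2 and the compactness of $R$. ∎

### C. Existence of an identifying scheme

The central step is the following lemma.

**Lemma III.4** *(Every equilibrium contains an informative profile):* Assume (3). For every population and every equilibrium of $\Sigma_\alpha$, there is a list of mixtures $a$ such that $c(a)$ is informative.

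*Proof. Step 1: Removing ties within $R$.* Call a point $v$ in the relative interior of $R$ *$s$-regular* if $B(D^s(\cdot))$ is constant on a neighbourhood of $v$ in $R$. These points form a relatively open set. They are also dense. Indeed, in any nonempty open part of the relative interior, a point whose face is minimal under inclusion is $s$-regular by (2).

We claim that, for $s$-regular $v$, the set $B(D^s(v))\cap R$ is a single point, which we denote by $x_s(v)$. To see that it is nonempty, choose $a_s$ with $v(a_s)$ close to $v$ and apply Lemma III.3 with $\phi=\mathbf e_s$.

Suppose it contains distinct points $x,x'$. For small $t>0$, the point $v'=v+t(x-x')$ lies in $R$ and has the same face. Both $D^s(v)$ and $D^s(v')$ are then orthogonal to $x-x'$, which contradicts (1).

*Step 2: Making two states disagree.* Suppose that $x_1(v_1)=\dots=x_m(v_m)$ for all choices of $s$-regular points $v_s$. Varying one point at a time shows that the common value is a single point $x^*$. By density, $x^*\in B(D^s(v))$ for all $s$ and all $v\in R$.

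Every flow $f_\omega$ has the form $(1-\alpha)g_0+\alpha v$ with $v\in R$. Hence $x^*$ minimizes every term of the sum $q\cdot b_0$ given by (4). It follows that every minimizer of this sum minimizes each term of positive weight. The events $(0,s)$ contribute $C^s(g_0)$ with positive weight, so
$$B(q\cdot b_0)\subseteq B(C^s(g_0))\qquad\text{for all }q\in\Delta^\circ,\ s\in[m].$$
Since $g_0\in\mathcal T_\mu(b_0)$, we get $g_0\in B(C^s(g_0))$ for all $s$. Thus $g_0=w^s$ for all $s$, contradicting (3).

So there are regular points $v_s$ for which the points $x_s:=x_s(v_s)$ are not all equal. As $x_s(\cdot)$ is locally constant, we may take $v_s=v(a_s)$ for mixtures $a_s$. Put $c=c(a)$. Then
$$B(c^s)\cap R=\{x_s\}\qquad\text{for every }s.\tag{8}$$

*Step 3: Linearity near each state.* For $t\ne s$, let $F_{st}$ be the set of minimizers of $\langle c^t,\cdot\rangle$ on $B(c^s)$. For each $q\in\Delta^\circ$, (2) gives $B(q_sc^s+\tau q_tc^t)=F_{st}$ for all small $\tau>0$.

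For rational $\tau\in(0,1]$, Lemma III.3 supplies a point of $R\cap\mathcal T_\mu((\mathbf e_s+\tau\mathbf e_t)\circ c)$. By bounded convergence, its distance to $F_{st}$ tends to zero with $\tau$. Hence $F_{st}$ meets $R$, and (8) forces $x_s\in F_{st}$.

Thus $x_s$ minimizes all the vectors $c^t$ simultaneously on $B(c^s)$. By (2), there is $\tau\in(0,1)$ such that
$$V_c(\lambda)=\langle\lambda\cdot c,x_s\rangle\qquad\text{whenever }0\le\lambda_t\le\tau\lambda_s\text{ for all }t\ne s.\tag{9}$$

*Step 4: Evaluating $I_c$.* Informativeness does not depend on the labelling of states, so assume $x_{m-1}\ne x_m$. Take $\lambda_s=\tau^s$. By (9), for nonempty $S$,
$$V_c(\lambda^S)=\sum_{t\in S}\lambda_t\langle c^t,x_{\min S}\rangle.$$
Group the sets $S$ by their minimum $s$. Within a group, this expression is affine in the indicators of $s+1,\dots,m$, so its alternating sum vanishes when $s\le m-2$. The sets $\{m-1\}$, $\{m-1,m\}$ and $\{m\}$ remain, and they give
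$$I_c(\lambda)=\lambda_m\langle c^m,x_{m-1}-x_m\rangle.$$
This is positive by (8), since $x_{m-1}\in R\setminus\{x_m\}$. ∎

We can now prove the main result.

**Theorem III.5** *(Identification of an arbitrary population):* For every network and every $\alpha\in(0,1]$, the following are equivalent:

1. the full-information flows $w^1,\dots,w^m$ are not all equal;
2. the scheme $\Sigma_\alpha$ is identifying;
3. some scheme is identifying.

*Proof.* Assume the first statement. Let $g$ and $g'$ be equilibria of $\Sigma_\alpha$ for $\mu$ and $\mu'$ with the same flows. The silent events give $g_0=g_0'$. Induction on $j$ using (7) gives $g_j=g_j'$ for all $j$. The two equilibria therefore have the same profiles $c(a)$.

Choose an informative $c=c(a)$ by Lemma III.4. For each nonzero rational $\phi\in[0,1]^m$, take a limit point of $g_j$ along the occurrences of $(\phi,a)$. By Lemma III.3, it lies in both $\mathcal T_\mu(\phi\circ c)$ and $\mathcal T_{\mu'}(\phi\circ c)$. Lemmas III.1 and III.2 give $\mu=\mu'$. This proves the second statement, which implies the third.

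Finally, suppose $w^s=w$ for all $s$. Then $w$ minimizes every nonnegative combination of the vectors $C^s(w)$. So $g_u\equiv w$ is an equilibrium for every scheme and every population, and no scheme is identifying. ∎

**Remark III.6** *(Unknown or nonseparable costs):* The TIS need not know the cost functions if it observes edge travel times. The vector $c^s(a)$ is the limit of the travel times in the events $(j,s)$ along the occurrences of $(\mathbf 1,a)$, and the recovery of $\mu$ uses nothing else about the costs. Also, the proof needs only continuity, (1), and the fact that $X$ is a polytope. It therefore covers strictly monotone costs in which edges interact. •

## IV. Finite schemes and robust identification

The scheme $\Sigma_\alpha$ has infinitely many events, and Theorem III.5 assumes exact observations. We now remove both idealizations. Throughout this section (3) holds, the costs are Lipschitz, and populations lie in $\mathcal M_\kappa$. We write $W$ for the 1-Wasserstein distance on $\Delta$. The letter $A$ and the notation $O(\cdot)$ denote positive constants that may change between lines and depend only on the game, $\kappa$ and $\alpha$.

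### A. Robustness to errors in the flows

An *$n$-extension* is a scheme that keeps the events $(j,s)$ of $\Sigma_\alpha$ with $1\le j\le n$ and adds arbitrary events of total probability at most $p_{n+1}$ in each state. The added events may use new messages. The silent events $(0,s)$ take the remaining probability. The profiles $c(a^1),\dots,c(a^n)$ are defined as before.

**Lemma IV.1** *(Finitely many queries supply an informative profile):* There is an $n$ such that, for every $n$-extension, every $\mu\in\mathcal M_\kappa$ and every equilibrium, some $a\in\{a^1,\dots,a^n\}$ satisfies $\max_\Delta|I_{c(a)}|\ge1/n$.

*Proof.* Otherwise choose, for each $n$, an $n$-extension and a counterexample $(\mu_n,g^n)$. Along a subsequence, $\mu_n\to\mu\in\mathcal M_\kappa$ and $g^n_j\to g_j$ for every $j$.

Fix $j$ and $l$. The contribution to $b_j$ of the events $(i,s)$ with $0\le i\le l$ converges to its value under $\Sigma_\alpha$ and $g$. For $n\ge l$, the other events have probability at most $\sum_{i>l}p_i$ in each state. Letting $l\to\infty$ shows that $b_j$ converges to its value under $\Sigma_\alpha$ and $g$. By Lemma II.2, $g$ is an equilibrium of $\Sigma_\alpha$ for $\mu$.

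Lemma III.4 gives a list $a$ for which $c(a)$, computed from $g$, is informative. For large $n$ this list is among $a^1,\dots,a^n$, and the profile computed from $g^n$ converges to $c(a)$. So $\max_\Delta|I|$ stays bounded away from zero along the subsequence, a contradiction. ∎

**Theorem IV.2** *(Finite robust schemes):* For each integer $N\ge16$ there is a scheme with $O(N^m)$ events, each of probability at least $N^{-m-4}/A$, with the following property. If $\mu,\mu'\in\mathcal M_\kappa$ have equilibria whose flows differ by at most $N^{-2}$ in every event, then
$$W(\mu,\mu')\le A\,\frac{\log\log N}{\log N}.$$
The scheme is silent with probability at least $1-\alpha$ and never contacts more than a share $\alpha$ of the drivers.

*Proof. Step 1: Constructing the scheme.* Take $n$ from Lemma IV.1. Put $\eta=N^{-2}$ and $p=p_{n+1}/(2n(N+1)^m)$. For each $\phi\in G_N$ and $a\in\{a^1,\dots,a^n\}$, introduce a new message $u=(\phi,a)$ and the following events.

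- In each state $s$ with $\phi_s>0$, event $(u,s)$ has probability $p\phi_s$ and shares $(1-\alpha)\delta_0+\alpha(1-\eta)a_s+\alpha\eta\delta_u$.
- In state 1, event $(u,*)$ has probability $p\eta^2$ and shares $(1-\alpha)\delta_0+\alpha\delta_u$.

These events define an $n$-extension with the stated size and probabilities.

*Step 2: Comparing responses.* Let $g,g'$ be the two equilibria. Choose $a$ for $g$ by Lemma IV.1 and put $c=c(a)$. The events $((\mathbf 1,a),s)$ show that the corresponding profile for $g'$ is $c+O(\eta)$. For $u=(\phi,a)$, equation (4) then gives, in both equilibria,
$$b_u/(p\alpha\eta)=\phi\circ c+O(\eta).$$
The events $(u,*)$ and $(0,1)$ give $g_u-g_u'=O(\eta)$. So the second part of Lemma III.1 applies to $\nu=\mu-\mu'$. This measure is supported in the cube $Z=\{z:\|z\|\le\log(1/\kappa)\}$.

*Step 3: Controlling a set of frequencies.* Put
$$K(y):=\int J_c(y+z)\,e^{\mathbf 1^\top z/m}\,d\nu(z)=e^{-\mathbf 1^\top y/m}\int k_c(y+z)\,d\nu(z).$$
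Lemma III.1 gives $K(y)=O(e^{2\|y\|}/N)$, and (5) gives $K(y)=O(e^{-\|y\|/m})$. The geometric mean of these bounds, with weight $1/(4m)$ on the first, is integrable. Hence $\|K\|_{L^1}=O(N^{-1/(4m)})$.

The profile $c$ lies in a fixed compact set on which $\max_\Delta|I_c|\ge1/n$. On that set, $c\mapsto J_c$ is continuous into $L^1\setminus\{0\}$ by (5). A finite covering argument gives a constant $r>0$ such that each $|\hat J_c|$ is at least $r$ on some cube $\|\xi-\xi_0\|\le r$ with $\|\xi_0\|\le1/r$. Decrease $r$ so that $r\le1$ and $r\log(1/\kappa)\le1$.

Let $d\nu^*=e^{i\xi_0^\top z+\mathbf 1^\top z/m}\,d\nu$. Since $\hat K(\xi_0+\xi)=\hat J_c(\xi_0+\xi)\int e^{i\xi^\top z}d\nu^*$, we obtain
$$\Big|\int e^{i\xi^\top z}\,d\nu^*(z)\Big|\le AN^{-1/(4m)}\qquad\text{for }\|\xi\|\le r.\tag{10}$$

*Step 4: Bounding the distance.* Let $F$ be 1-Lipschitz on $\Delta$ and zero at some point. Then $\int F\,d\nu=\int F^*d\nu^*$, where $F^*=Fe^{-i\xi_0^\top z-\mathbf 1^\top z/m}$ has supremum and Lipschitz constant $O(1)$ on $Z$.

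For an integer $\ell\ge1$, use the coordinates $t_i=(\ell/r)\sin(rz_i/\ell)$. Their derivatives lie in $[1/2,1]$ on $Z$, so $F^*$ extends to a bounded $O(1)$-Lipschitz function of $t\in Z$. By Jackson's theorem, it is within $O(1/\ell)$ of a polynomial in $t$ of degree at most $\ell$ in each variable. This polynomial is $O(1)$ on $Z$. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $A^\ell$.

Each monomial is a combination of exponentials $e^{i\xi^\top z}$ with $\|\xi\|\le r$, whose coefficients have absolute sum at most $(\ell/r)^{d\ell}$. By (10) and Kantorovich duality,
$$W(\mu,\mu')\le A/\ell+(A\ell)^{d\ell}N^{-1/(4m)}.$$
Take $\ell=\lfloor\log N/(8m^2\log\log N)\rfloor$. For large $N$ the second term is at most $N^{-1/(8m)}$. Increasing $A$ covers the remaining $N$. ∎

### B. Limits on the accuracy of any scheme

A logarithmic loss is unavoidable, already in a very small network.

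**Proposition IV.3** *(Distant populations with nearly equal flows):* Take two parallel edges and three states. Edge $e$ costs $x_e/10$ plus a delay. The delay is 1 on edge 2 in state 1, 1 on edge 1 in state 2, 2 on edge 1 in state 3, and zero otherwise. For every $n\ge1$ there are $\mu_\pm\in\mathcal M_{1/20}$ with $W(\mu_+,\mu_-)\ge1/(An)$ such that, under every scheme, their equilibria are unique and their flows differ by at most $8e^{-n}$.

*Proof.* Use the coordinates $\rho=\log(q_1/\sqrt{q_2q_3})$ and $t=\frac12\log(q_2/q_3)$. Let $\chi$ be the convolution of the uniform density on $[-\frac12,\frac12]$ with $n$ copies of the uniform density on $[-\frac1{2n},\frac1{2n}]$. It is even, is supported in $[-1,1]$, and satisfies $\|\chi^{(l)}\|_{L^\infty}\le(2n)^l$ for $0\le l\le n$.

Put $M=100n$, and let $\mu_\pm$ have densities
$$\chi(\rho)\chi(t)(1\pm\sin Mt).$$
Both lie in $\mathcal M_{1/20}$. The function $\sin(Mt)/M$ is $O(1)$-Lipschitz in $q$ on their supports. Its two integrals differ by $(1-\hat\chi(2M))/M\ge1/(2M)$, which proves the bound on $W$.

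Let $\Gamma_s(x)$ be the absolute difference between the two edge costs in state $s$ when edge 1 carries $x$. It is at least $9/10$ and has slope $\pm1/5$, so $\log\Gamma_s$ is $2/9$-Lipschitz. Identify each flow with its first coordinate. For a message $u$, put $\beta_s=\sum_{s_\omega=s}\pi_\omega\sigma_\omega(u)\Gamma_s(f_\omega)$.

If $\beta_1=0$ or $\beta_2=\beta_3=0$, which depends only on the scheme, the response to $u$ is the same for all flows and populations. Otherwise a recipient prefers edge 1 when
$$\rho>\gamma(t):=\log\frac{\beta_2e^t+\beta_3e^{-t}}{\beta_1}.$$
With $Q(x)=\int_x^\infty\chi$, the share of recipients on edge 1 is
$$\int\chi(t)(1\pm\sin Mt)\,Q(\gamma(t))\,dt.\tag{11}$$
Since $|Q'|\le1$, the best-response map on $(g_u)_u$ is a contraction with constant $4/9$ in the supremum norm. Each population therefore has a unique equilibrium.

The derivative $\gamma'$ is a translate of $\tanh$ or a constant $\pm1$, so Cauchy's estimate gives $|\gamma^{(l)}|\le2^ll!$ for $l\ge1$. By Faà di Bruno's formula, for $1\le l\le n$, the quantity $|(Q\circ\gamma)^{(l)}|/l!$ is at most the coefficient of $\tau^l$ in $\exp(4n\tau/(1-2\tau))$. Evaluating this series at $\tau=l/(4n)$ gives $|(Q\circ\gamma)^{(l)}|\le(4e^2n)^l\le(30n)^l$.

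By Leibniz's rule, the $n$-th derivative of $\chi(t)Q(\gamma(t))$ is bounded by $(32n)^n$. After $n$ integrations by parts, the two values of (11) differ by at most $4(32n/M)^n\le4e^{-n}$. The fixed points of the two contractions therefore differ by at most $8e^{-n}$, and so do the flows. ∎

Now suppose the game is played on $T$ days, with states drawn independently from a fixed distribution of full support. The same equilibrium is played whenever the same scheme is used. Each day the TIS sees its event and the edge-flows with independent Gaussian errors of fixed positive variance. Constants may now also depend on this variance and on the state distribution.

**Corollary IV.4** *(Rate of learning):* For all large $T$, there are a scheme and an estimator $\hat\mu$ such that
$$\mathbb E\,W(\hat\mu,\mu)\le A\,\frac{\log\log T}{\log T}$$
for every $\mu\in\mathcal M_\kappa$ and every equilibrium. In the network of Proposition IV.3, every procedure, including one that chooses schemes adaptively, has expected error at least $1/(A\log T)$ for some $\mu\in\mathcal M_{1/20}$.

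*Proof.* Use Theorem IV.2 with $N=\lfloor T^{1/(m+9)}\rfloor$. Each event occurs at least $N^5/A$ times in expectation. By Chernoff and Gaussian tail bounds, all empirical mean flows are within $N^{-2}/4$ of the true flows, except with probability $O(N^me^{-N/A})$.

Fix a countable dense list of pairs consisting of a population in $\mathcal M_\kappa$ and one of its equilibria. Output the population of the first pair whose flows are within $N^{-2}/2$ of the empirical means, or any population if there is none. Outside the exceptional event such a pair exists, and Theorem IV.2 gives the upper bound.

For the lower bound, take $n=\lceil\log T\rceil$ in Proposition IV.3. By the chain rule, the Kullback–Leibler divergence between the laws of the observations under $\mu_+$ and $\mu_-$ is $O(Te^{-2n})=o(1)$ for every adaptive procedure. Le Cam's two-point bound [21, Chapter 2] gives the claim. ∎

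## V. Conclusions

The condition under which public signals reveal one common prior is exactly the condition under which private signals reveal an arbitrary distribution of priors. This holds when groups congest one another, for every equilibrium, and with one scheme for all networks. Finite versions of the scheme tolerate noise and attain the best worst-case rate up to a $\log\log$ factor.

Several questions remain. The integer in Lemma IV.1 comes from compactness, so the constants in Section IV are not explicit. We have not closed the $\log\log$ gap, and particular networks may allow much faster learning. Finally, our schemes randomize the message shares within a state. We do not know whether private schemes whose shares are fixed by the state suffice on every network.
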